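\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pc{\mathcal{P}}
\def\Lc{\mathcal{L}}
\def\Dc{\mathcal{D}}
\def\Cc{\mathcal{C}}
\def\Kc{\mathcal{K}}
\def\Oc{\mathcal{O}}
\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}

\title{The critical growth of the generator for BSDEs on the Wasserstein space}
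\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the generator of a backward stochastic differential equation on the Wasserstein space, in the sense of Djete, may grow in the $z$--variable. We work on the real line, without common noise. The terminal map is bounded and the generator is Lipschitz in $y$. The data are $\alpha$--H\"older in space and Lipschitz in the measure for the matching transport distance, with $\alpha\in[0,1]$; the case $\alpha=0$ means Borel in space and Lipschitz in total variation.

\medskip
Let the regularity constants of the generator grow like those of $|z|k(|z|)$, where $k$ is non--decreasing and satisfies a doubling condition. Then all these equations are solvable on every horizon if and only if $\int^\infty z^{-1}k(z)^{-2/(1+\alpha)}\dd z=\infty$. The critical growth is therefore $|z|(\log|z|)^{(1+\alpha)/2}$. When the integral converges, an explicit equation has no Borel solution, and we find the maximal horizon for large terminal data up to constant factors. In particular, existence holds for Lipschitz generators, without convexity or differentiability. On the other hand, the equation with generator $\br{\sgn,m}z^2$ and terminal map $\br{\sgn,m}$ has no solution on any horizon.
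\end{abstract}

\noindent{\bf MSC2020.} 60H10, 60H30, 49N80, 49L25, 35R15.

\section{Introduction}

The existence theory of scalar backward stochastic differential equations (BSDEs) is organised around the growth of the generator in $z$. Pardoux and Peng \cite{PP} treated Lipschitz generators. Kobylanski \cite{Kob} showed that, for bounded terminal values, quadratic growth is allowed on any horizon. Delbaen, Hu and Bao \cite{DHB} showed that existence can fail for faster growth.

\medskip
Djete \cite{Dj} introduced a BSDE whose state variable is a probability measure, called a W--BSDE. The unknowns are two deterministic maps $Y(t,m)$ and $Z(t,x,m)$. They must satisfy
\begin{equation}\label{eq:W}
Y(t,\mu_t)=\psi(\mu_T)+\int_t^T\!\!\int_\R\Big[f\big(s,x,\mu_s,Y(s,\mu_s),Z(s,x,\mu_s)\big)-Z(s,x,\mu_s)B(s,x)\Big]\mu_s(\mathrm{d}x)\dd s
\end{equation}
along the marginal laws of \emph{every} diffusion $\mathrm{d}X_t=B(t,X_t)\dd t+\mathrm{d}W_t$ with bounded drift. The paper \cite{Dj} relates this notion to mean--field control and to PDEs on the space of measures. It studies existence for generators that are linear in $z$, and for $f=z^2/2$ with concave $\psi$. The general Lipschitz case is left open.

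\medskip
Djete and Martini \cite{DM} add a common noise and reduce well--posedness to a fixed--point equation for $Z$. The solvability of that equation is an assumption of their main theorem, and the sufficient conditions they refer to require a small horizon or small data. On the PDE side, Daudin, Jackson and Seeger \cite{DJS} construct global viscosity solutions on the torus for non--convex Hamiltonians whose Lipschitz constants grow linearly in $z$. A viscosity solution does not by itself provide the map $Z$ in \eqref{eq:W}.

\medskip
This leaves a basic question: which growth in $z$ is critical for W--BSDEs?

\medskip
It lies far below the quadratic one. Consider generators modelled on $c(t,x,m)|z|k(|z|)$, where $c$ is bounded, $\alpha$--H\"older in $x$, and Lipschitz in $m$ for the transport distance with cost $|x-x'|^\alpha\wedge1$. Let $\psi$ be Lipschitz for the same distance, and let $k$ be non--decreasing and satisfy the doubling condition \eqref{eq:k}. We prove that all equations in this class are solvable on all horizons if and only if
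\begin{equation}\label{eq:test}
\int_1^\infty\frac{\mathrm{d}z}{z\,k(z)^{2/(1+\alpha)}}=\infty .
\end{equation}
The critical growth is thus $|z|\sqrt{\log|z|}$ for data that are Lipschitz in total variation, and $|z|\log|z|$ for $\alpha=1$. When \eqref{eq:test} fails, the tail of the integral gives the order of the maximal horizon for large terminal data. The case of constant $k$ settles the Lipschitz question of \cite{Dj} for data that are Lipschitz in total variation.

\medskip
Our counterexamples exclude every Borel couple $(Y,Z)$. They use the fact that \eqref{eq:W} must hold along two flows with the same initial law. One is the heat flow, along which the generator vanishes. The other separates from it through a cascade of small ripples. This also explains the exponent in \eqref{eq:test}. A ripple of amplitude $\eps$ and frequency $N$ makes $c$ of order $\eps N^{-\alpha}$, so that a drift of order $\eps N^{-\alpha}k$ costs little in \eqref{eq:W}. Such a drift feeds the ripple at speed $\eps N^{1-\alpha}k$, while diffusion damps it at speed $\eps N^2$. The best frequency is of order $k^{1/(1+\alpha)}$, and the amplitude then doubles in a time of order $k^{-2/(1+\alpha)}$.

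\medskip
The matching existence theorem draws on several earlier ideas. We obtain $Y$ as the value of a game with Elliott--Kalton strategies, following Evans and Souganidis \cite{ES}. We use it through inequalities of the kind that define Subbotin's minimax solutions \cite{Sub}. The sharp gradient bound combines the extremal shift of Krasovskii and Subbotin \cite{KS} with coupling by reflection \cite{LR,PoP}. The map $Z$ is extracted from almost maximal difference quotients of $Y$, an idea that goes back to Preiss \cite{Pr}. This step is close to the chain rules for Lipschitz maps in \cite{ADM,MP,KM}, with the added requirement that $Z$ solve a nonlinear equation. Integral tests of the form \eqref{eq:test} are known for scalar Volterra equations with singular kernels \cite{Gr,My}. The growth $|z|\sqrt{\log|z|}$ also appears for classical BSDEs with unbounded terminal values \cite{BKKM}.

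\medskip
Section \ref{sec:main} states the counterexamples, the existence theorem and their consequences. The proofs are in Section \ref{sec:proofs}, and two technical lemmas are in the appendix.

\medskip
\noindent{\bf\large Notations}. $(i)$ The space $\Pc(\R)$ carries the weak topology. We write $\br{\varphi,\rho}:=\int\varphi\dd\rho$ and $\|\rho\|:=\sup_{|\varphi|\le1}\br{\varphi,\rho}$. The set $\Dc$ of absolutely continuous probability measures is a Polish space for $\|\cdot\|$. It is a Borel subset of $\Pc(\R)$, and the two topologies give it the same Borel sets. We identify such measures with their densities.

\medskip
\noindent$(ii)$ For $\alpha\in(0,1]$ let $d_\alpha(x,x'):=|x-x'|^\alpha\wedge1$, and let $d_0(x,x'):=\mathbf 1_{x\ne x'}$. We set
\[
d_\alpha(m,m'):=\inf\E[d_\alpha(X,X')],\qquad \Wc_1(m,m'):=\inf\E|X-X'|\in[0,\infty],
\]
where the infima are over couplings of $m$ and $m'$. Thus $d_\alpha(m,m')\le d_0(m,m')=\frac12\|m-m'\|$.

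\medskip
\noindent$(iii)$ $P_t$ is convolution with the centred Gaussian law of variance $t$, and $[\,\cdot\,]_{1/2}$ is the H\"older seminorm of order $1/2$. For Borel $g$ with $|g|\le1$,
\begin{equation}\label{eq:heat}
|(P_tg)'|\le t^{-1/2},\qquad[(P_tg)']_{1/2}\le2t^{-3/4}.
\end{equation}
We write $b_s:=b(s,\cdot)$, and $\mu^{t,m,b}_s$ for the law at time $s$ of the diffusion $\mathrm{d}X=b(s,X)\dd s+\mathrm{d}W$ that has law $m$ at time $t$.

\section{Solvability of BSDEs on the Wasserstein space}\label{sec:main}

Given a horizon $T>0$, let $\Lc$ be the set of flows $\mu=\mu^{0,m,B}$ with $m\in\Pc(\R)$ and $B$ bounded and Borel. We use the notion of solution of \cite[Definition 2.1]{Dj}.

\begin{definition}
Let $f:[0,T]\times\R\times\Pc(\R)\times\R^2\to\R$ and $\psi:\Pc(\R)\to\R$ be Borel. A couple of Borel maps $(Y,Z)$ solves the {\rm W--BSDE} $(f,\psi)$ if the following holds for every $\mu\in\Lc$ with drift $B$. The map $t\mapsto Y(t,\mu_t)$ is continuous, the terms $f$ and $Z$ in \eqref{eq:W} are $\mu_s(\mathrm{d}x)\dd s$--integrable, and \eqref{eq:W} holds for all $t\in[0,T]$.
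\end{definition}

\paragraph*{The classes of data} Fix $\alpha\in[0,1]$, a number $a\ge0$, and a non--decreasing map $k:(0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{eq:k}
k(\lambda z)\le\lambda^ak(z)\quad\text{for all }\lambda\ge1,\ z>0,\qquad\text{and}\qquad(1-\alpha)a<1 .
\end{equation}
Set
\[
\beta:=\frac{1+\alpha}2,\qquad\kappa:=k(1),\qquad I(r):=\int_r^\infty\frac{\mathrm{d}z}{z\,k(z)^{1/\beta}},\qquad\Phi(z):=z\,k(z)^{1-1/\beta}.
\]
The map $\Phi$ is continuous, and
\begin{equation}\label{eq:Phi}
\Phi(\lambda z)\ge\lambda^\vartheta\Phi(z)\quad\text{for }\lambda\ge1,\qquad\text{where }\vartheta:=1-a(1/\beta-1)>0 .
\end{equation}
For $A\ge1$ we denote by $z_A$ the unique solution of $\Phi(z_A)=A$. Since $k\ge1$, we have $z_A\ge A$.

\begin{definition}\label{def:class}
Let $A\ge1$. A couple of Borel maps $(f,\psi)$ belongs to $\Cc(A,T)$ if
\[
|\psi(m)|\le A,\qquad|\psi(m)-\psi(m')|\le A\,d_\alpha(m,m'),\qquad|f(t,x,m,0,0)|\le\kappa,
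\]
and, whenever $r\ge1$ and $y,y',z,z'\in[-r,r]$,
\[
|f(t,x,m,y,z)-f(t,x',m',y',z')|\le\kappa|y-y'|+\ell(r)|z-z'|+rk(r)\big(d_\alpha(x,x')+d_\alpha(m,m')\big).
\]
Here $\ell=k$ if $\alpha=0$. If $\alpha>0$, we allow $\ell(r)=Cr^a$ with an arbitrary constant $C\ge\kappa$.
\end{definition}

In both cases $\ell\ge k$ on $[1,\infty)$. No continuity in $t$ is required, and none in $x$ when $\alpha=0$.

\subsection{Non--existence results}

We begin with two quadratic equations whose data are linear in the measure.

\begin{proposition}\label{prop:quad}
{\rm(i)} For every $T>0$, the {\rm W--BSDE} with $f=\br{\sgn,m}z^2$ and $\psi=\br{\sgn,m}$ has no solution.

{\rm(ii)} For $T=1$, the {\rm W--BSDE} with $f=\br{\sin,m}z^2$ and $\psi=3\br{\sin,m}$ has no solution.
\end{proposition}

Much slower growth is enough. Let $\check m$ be the image of $m$ under $x\mapsto-x$, and set
\[
\mathsf s(m):=\tfrac12\,d_\alpha(m,\check m),\qquad G(z):=\int_0^{|z|}k(r)\dd r .
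\]

\begin{theorem}\label{thm:non}
Assume $I(1)<\infty$. There are constants $A_0$ and $C_\star$, depending only on $(\alpha,a,k)$, with the following property. If $A\ge A_0$ and $T\ge C_\star I(z_A)$, then the couple
\[
f(m,z):=\mathsf s(m)\,G(z),\qquad\psi(m):=A\,\mathsf s(m)
\]
belongs to $\Cc(A,T)$, and its {\rm W--BSDE} has no solution. The same holds for $f=\br{\theta_t,m}G(z)$ and $\psi=A\br{\theta_T,m}$, where $\theta$ is a bounded Borel map, smooth in $x$, that depends on $A$ and $T$.
\end{theorem}

\begin{remark}
(i) The first generator in Theorem \ref{thm:non} is non--negative, convex in $z$, and independent of $(t,x,y)$. In the second example the data have bounded linear functional derivatives. So neither convexity in $z$ nor differentiability in $m$ restores existence.

(ii) In \cite{Dj}, equation \eqref{eq:W} is motivated as the limit of a scalar BSDE driven by $n$ particles. For the examples above with at most quadratic growth, that BSDE is solvable for every $n$ by \cite{Kob}. The obstruction appears only in the limit equation.
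\end{remark}

\subsection{The matching existence result}

\begin{theorem}\label{thm:ex}
There is $c_\star>0$, depending only on $(\alpha,a,k)$, with the following property. Let $A\ge1$ and $T<c_\star I(z_A)$; every $T$ is allowed when $I(1)=\infty$. Then each $(f,\psi)\in\Cc(A,T)$ has a {\rm W--BSDE} solution $(Y,Z)$. The map $Y$ is bounded, it is continuous on $[0,T)\times\Pc(\R)$, and $|Z(t,x,m)|\le C(T-t)^{-(1-\alpha)/2}$ for some constant $C$.
\end{theorem}

Let $T^\star(A)$ be the supremum of the horizons $T$ for which every couple in $\Cc(A,T)$ has a solution. Theorems \ref{thm:non} and \ref{thm:ex} together give the following.

\begin{corollary}\label{cor:main}
If \eqref{eq:test} holds, then $T^\star(A)=\infty$ for all $A\ge1$. Otherwise,
\[
c_\star I(z_A)\le T^\star(A)\le C_\star I(z_A)\qquad\text{for all }A\ge A_0 .
\]
\end{corollary}

\paragraph*{Logarithmic growth} Take $k(z)=\log^\nu(z+e^{2\nu+1})$ with $\nu\ge0$, and $a=1/2$. Solvability on all horizons holds if and only if $\nu\le(1+\alpha)/2$. For larger $\nu$, we have $T^\star(A)\asymp(\log A)^{1-2\nu/(1+\alpha)}$ as $A\to\infty$.

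\paragraph*{Power growth} Take $k(z)=(1\vee z)^{q-1}$ and $a=q-1$, where $q>1$ and $(1-\alpha)(q-1)<1$. Then
\[
T^\star(A)\asymp A^{-\frac{2(q-1)}{2-q(1-\alpha)}}\qquad\text{as }A\to\infty .
\]
For $q=2$ and $\alpha>0$ this is $A^{-1/\alpha}$. The case $q=2$, $\alpha=0$ is excluded by \eqref{eq:k}, and Proposition \ref{prop:quad}(i) shows that even local existence can fail for such growth.

\paragraph*{Constant $k$} Taking $\alpha=0$, and then $\alpha>0$ with $a=1$, we obtain two global results that go beyond \cite[Section 2.4]{Dj}.

\begin{corollary}\label{cor:lip}
Let $f$ and $\psi$ be Borel. The {\rm W--BSDE} $(f,\psi)$ has a solution on every horizon in each of the following cases.

{\rm(i)} The map $\psi$ is Lipschitz in total variation, $f(\cdot,\cdot,\cdot,0,0)$ is bounded, and
\[
|f(t,x,m,y,z)-f(t,x,m',y',z')|\le C\big(|y-y'|+|z-z'|+(1+|y|+|z|)\|m-m'\|\big).
\]

{\rm(ii)} The generator is $f=z^2/2$, and $\psi$ is Lipschitz for $d_\alpha$ for some $\alpha\in(0,1]$.
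\end{corollary}

\begin{remark}
(i) We make no uniqueness claim. Our $Z$ is only Borel in $m$, whereas the comparison principle of \cite[Section 2.3]{Dj} assumes continuity in $m$.

(ii) Corollary \ref{cor:lip}(ii) does not use the closed formula of \cite[Section 2.4.2]{Dj}, which needs a correction. For $\psi=\br{\cos,\cdot}$ and $m=\frac12(\delta_0+\delta_\pi)$, that formula gives $Y(0,m)=0$. However, take $B=\partial_x\log P_{T-t}e^{\cos}$ in \eqref{eq:W}. The inequality $z^2/2-zB\ge-B^2/2$ and It\^o's formula show that every solution satisfies $Y(0,m)\ge\br{\log P_Te^{\cos},m}=\frac12\log\big(\E e^{\cos W_T}\,\E e^{-\cos W_T}\big)>0$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

By \eqref{eq:k} and the monotonicity of $k$, for each fixed $\lambda>0$,
\begin{equation}\label{eq:sum}
\sum_{n\ge0}k(2^n\lambda r)^{-1/\beta}\asymp I(r),\qquad r>0,
\end{equation}
with constants that depend only on $(\alpha,a,\lambda)$.

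\subsection{Non--existence results}

\begin{lemma}\label{lem:two}
Let $f=f(t,m,z)$, and let $\mu\in\Lc$ have drift $B$. Assume that $f(t,P_t\mu_0,\cdot)=0$ for all $t>0$ and that $\psi(P_T\mu_0)=0$. Assume also that, for some integrable $Q\ge0$,
\[
f(t,\mu_t,z)-zB(t,x)\ge-Q(t)\quad\text{for a.e. }t\text{ and all }(x,z),\qquad\text{and}\qquad\psi(\mu_T)>\int_0^TQ(t)\dd t .
\]
Then the {\rm W--BSDE} $(f,\psi)$ has no solution.
\end{lemma}

\begin{proof}
Along the flow $(P_t\mu_0)$, which has zero drift, \eqref{eq:W} gives $Y(0,\mu_0)=0$. Along $\mu$, it gives $Y(0,\mu_0)\ge\psi(\mu_T)-\int_0^TQ>0$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:quad}}

\begin{proof}
We apply Lemma \ref{lem:two} with $\mu_0=\delta_0$, using $cz^2-zB\ge-B^2/(4c)$ for $c>0$.

For (i), take $B=\eps$. Then $\br{\sgn,\mu_t}=\eps\sqrt{2t/\pi}\,(1+o(1))$ as $\eps\downarrow0$, uniformly in $t\in(0,T]$. Hence $\eps^{-1}\int_0^TQ\to\sqrt{\pi T/8}$, while $\eps^{-1}\psi(\mu_T)\to\sqrt{2T/\pi}$. The second limit is larger because $\pi<4$.

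For (ii), take $B=2\eps t$. Then $\br{\sin,\mu_t}=e^{-t/2}\sin(\eps t^2)$. Hence $\eps^{-1}\int_0^1Q\to2(\sqrt e-1)<1.3$, while $\eps^{-1}\psi(\mu_1)\to3/\sqrt e>1.8$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:non}}

\begin{proof}
{\bf Step 1: parameters.} Let $r:=z_A/\Lambda$, where $\Lambda\ge1$ depends only on $(\alpha,a)$ and is fixed in Step 4. Set $c_a:=4^{-a}/48$ and, for $n\ge0$,
\[
\eps_n:=2^{-1-(a+2)n},\qquad N_n:=\Big(\frac{c_a}9\,k(2^nr)\Big)^{1/(1+\alpha)},\qquad t_0:=T,\qquad t_{n+1}:=t_n-N_n^{-2}.
\]
Then $N_n\le N_{n+1}\le2^aN_n$, so $\eps_nN_n$ is decreasing. Since $I(1)<\infty$, the map $k$ is unbounded. As $z_A\ge A$, we can choose $A_0$ so that $N_0\ge1$ for $A\ge A_0$. By \eqref{eq:sum}, we can choose $C_\star$ so that $\sum_nN_n^{-2}\le C_\star I(z_A)$. Then $t_\infty:=\lim_nt_n\ge0$.

\medskip
{\bf Step 2: the flow.} Let $\gamma_t$ be the centred Gaussian density of variance $1+t$, and set $\mu_t:=\gamma_t(1+g_t)$. Here $g_t:=0$ for $t\le t_\infty$, and for $t\in(t_{n+1},t_n]$,
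\[
g_t(x):=\lambda_t\eps_n\sin(N_nx)+(1-\lambda_t)\eps_{n+1}\sin(N_{n+1}x),\qquad\lambda_t:=N_n^2(t-t_{n+1}).
\]
The map $g$ is continuous, odd in $x$, and bounded by $1/2$. So each $\mu_t$ is a probability density. Define $B$ by
\[
B\mu=\gamma\,\partial_xg-\int_{-\infty}^x\gamma\,\big(\partial_tg+\tfrac12\partial_x^2g\big)\dd x',
\]
with left derivatives in time. Since $\partial_t\gamma=\frac12\partial_x^2\gamma$, we have $\partial_t\mu=\frac12\partial_x^2\mu-\partial_x(B\mu)$ outside a countable set of times.

For $x\le0$, integration by parts gives $|\int_{-\infty}^x\gamma_t(x')\sin(Nx')\dd x'|\le2\gamma_t(x)/N$. Both sides are even in $x$, so this holds for all $x$. A term $u(t)\sin(Nx)$ of $g$ therefore contributes at most $2(|u|N+|u'|/N)\gamma$ to $|B\mu|$. Since $\mu\ge\gamma/2$, on $(t_{n+1},t_n]$ we get
\begin{equation}\label{eq:B}
|B|\le4\Big(\eps_nN_n+N_n^2\Big(\frac{\eps_n}{N_n}+\frac{\eps_{n+1}}{N_{n+1}}\Big)\Big)\le9\,\eps_nN_n .
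\end{equation}
In particular $B$ is bounded. Differentiating $u\mapsto\br{P_{s-u}\varphi,\mu_u}$ shows that $\mu$ satisfies \eqref{eq:duh}. By Lemma \ref{lem:flow}, $\mu\in\Lc$ with drift $B$.

\medskip
{\bf Step 3: the asymmetry of the flow.} Set $\theta_t:=0$ for $t\le t_\infty$, and
\[
\theta_t(x):=\frac{\sin(N_nx)+\sin(N_{n+1}x)}{4N_{n+1}^\alpha}\qquad\text{for }t\in(t_{n+1},t_n].
\]
Each $\theta_t$ is odd, bounded by $1/2$, and $1$--Lipschitz for $d_\alpha$. Hence $\mathsf s(m)\ge\frac12\br{\theta_t,m-\check m}=\br{\theta_t,m}$.

Let $c(t,m)$ stand for either $\mathsf s(m)$ or $\br{\theta_t,m}$. It is bounded by $1/2$, is $1$--Lipschitz for $d_\alpha$, and vanishes at $m=\gamma_t=P_t\mu_0$. On $[-r',r']$, the map $G$ is $k(r')$--Lipschitz and bounded by $r'k(r')$. So both couples in the statement belong to $\Cc(A,T)$.

For $N,N'\ge1$, the quantity
\[
\br{\sin(N\cdot)\sin(N'\cdot),\gamma_t}=\tfrac12\big(e^{-(1+t)(N-N')^2/2}-e^{-(1+t)(N+N')^2/2}\big)
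\]
is non--negative, and it is at least $1/3$ if $N=N'$. Consequently, on $(t_{n+1},t_n]$,
\begin{equation}\label{eq:c}
c(t,\mu_t)\ge\br{\theta_t,\mu_t}\ge\frac{\eps_{n+1}}{12N_{n+1}^\alpha}\ge c_a\,\eps_nN_n^{-\alpha}.
\end{equation}

{\bf Step 4: conclusion.} By \eqref{eq:B}, \eqref{eq:c} and the definition of $N_n$, we have $|B|\le c(t,\mu_t)k(2^nr)$ on $(t_{n+1},t_n]$. Moreover $G(z)\ge k(2^nr)(|z|-2^nr)^+$. Therefore
\[
c(t,\mu_t)G(z)-zB\ge-2^nr|B|\ge-9\cdot2^nr\,\eps_nN_n=:-Q(t).
\]
On $[0,t_\infty]$ we take $Q=0$. Then
\[
\int_0^TQ=9r\sum_{n\ge0}\frac{2^n\eps_n}{N_n}\le\frac{9r}{N_0},\qquad\psi(\mu_T)\ge\frac{Ac_a}{2N_0^\alpha}.
\]
Lemma \ref{lem:two} applies as soon as $A>18c_a^{-1}rN_0^{\alpha-1}$. The right--hand side equals $C\Phi(r)$, where $C$ depends only on $(\alpha,a)$. By \eqref{eq:Phi}, $\Phi(r)\le\Lambda^{-\vartheta}A$. It suffices to choose $\Lambda$ with $\Lambda^\vartheta>C$.
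\end{proof}

\subsection{The existence result}

\subsubsection{Truncation of the generator}

Let $\bar T:=T$ if $I(1)=\infty$, and $\bar T:=I(1)$ otherwise. Set $C_0:=12(1+\bar T)e^{\kappa\bar T}$. If $I(1)<\infty$, let $c_\star\le1$ be the constant that Lemma \ref{lem:barrier} associates with $C_0$; otherwise let $c_\star:=1$. Under the assumption of Theorem \ref{thm:ex} we have $T\le\bar T$, and Lemma \ref{lem:barrier} provides a map $R:[0,T)\to[1,\infty)$. With $w:=R\,k(R)$, it satisfies
\begin{equation}\label{eq:R}
C_0\Vc_R\le R,\qquad\Vc_R(t):=A(T-t)^{\beta-1}+\int_t^T(s-t)^{\beta-1}w(s)\dd s .
\end{equation}
In particular,
\begin{equation}\label{eq:R2}
A+3\int_t^Tw\le3T^{1-\beta}\Vc_R(t)\le R(t).
\end{equation}
Set $L:=\ell(R)$. Then $L(t)\le C(T-t)^{-e_0}$ with $e_0:=a(1-\beta)<1/2$. We also need a map $S$ with $R\le S\le C(T-t)^{-1/2}$ and
\begin{equation}\label{eq:S}
C_0\Vc_S\le S,\qquad\Vc_S(t):=A(T-t)^{-1/2}+\int_t^T(s-t)^{-1/2}L(s)S(s)\dd s .
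\end{equation}
If $\alpha=0$, we take $S:=R$. If $\alpha>0$, we take $S(t):=De^{\lambda(T-t)}(T-t)^{-1/2}$. For $0<\eps<1/2-e_0$, the bound $e^{-x}\le x^{-\eps}$ gives $\Vc_S/S\le A/D+C\lambda^{-\eps}$. So for large $D$ and $\lambda$ we have \eqref{eq:S} and $S\ge2R$. In both cases $LS$ is integrable and $\kappa R\le w\le LS$.

\medskip
Fix $(f,\psi)\in\Cc(A,T)$. Let $\hat f$ be obtained from $f$ by projecting $y$ and $z$ onto $[-R(t),R(t)]$. Then $|\hat f(t,x,m,y,0)|\le2w(t)$, and for all arguments,
\begin{equation}\label{eq:fhat}
|\hat f(t,x,m,y,z)-\hat f(t,x',m',y',z')|\le\kappa|y-y'|+L(t)|z-z'|+w(t)\big(d_\alpha(x,x')+d_\alpha(m,m')\big).
\end{equation}
For a Borel map $p:\R\to\R$, we write
\[
F(t,m,y,p):=\int_\R\hat f(t,x,m,y,p(x))\,m(\mathrm{d}x).
\]
It suffices to solve the W--BSDE $(\hat f,\psi)$ with $|Y|\le R$ and $|Z|\le R$ on $[0,T)$.

\subsubsection{Construction of $Y$}

A control at time $t$ is a Borel map $p$ on $[t,T)\times\R$ with $|p_s|\le S(s)$. A drift at time $t$ is a Borel map $b$ on the same set with $|b_s|\le L(s)$. A strategy is a map $\Gamma$ from controls to drifts such that, for each $s$, the restriction of $\Gamma[p]$ to $[t,s)\times\R$ depends only on that of $p$. With $\mu=\mu^{t,m,b}$, let $J_{t,s}(m,p,b;\eta):=y_t$, where $y$ solves
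\begin{equation}\label{eq:ode}
y_u=\eta+\int_u^s\big[F(v,\mu_v,y_v,p_v)-\br{b_vp_v,\mu_v}\big]\dd v,\qquad u\in[t,s].
\end{equation}
We define $Y(T,\cdot):=\psi$ and, for $t<T$,
\[
Y(t,m):=\inf_\Gamma\sup_pJ_{t,T}\big(m,p,\Gamma[p];\psi(\mu_T^{t,m,\Gamma[p]})\big).
\]

\begin{proposition}\label{prop:Y}
{\rm(i)} We have $|Y(t,m)|\le A+2\int_t^Tw\le R(t)$, and $\sup_m|Y(t,m)-\psi(P_{T-t}m)|\to0$ as $t\uparrow T$.

\smallskip
\noindent For each $T'<T$ there is a constant $M$ such that the following holds for $0\le t\le t+h\le T'$.

{\rm(ii)} For all $m,\tilde m$ there is $\varphi\in C^1(\R)$ with $|\varphi|\le M$, $|\varphi'|\le S(t)/2$, $[\varphi']_{1/2}\le M$ and
\[
|Y(t,m)-Y(t,\tilde m)|\le\br{\varphi,m-\tilde m}.
\]

{\rm(iii)} For all $m$, $|Y(t+h,P_hm)-Y(t,m)|\le Mh$.

{\rm(iv)} Let $m\in\Pc(\R)$, and let $p:\R\to\R$ be Borel with $|p|\le\inf_{[t,t+h]}S$. For a drift $b$ and $\mu=\mu^{t,m,b}$, set
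\[
E(b):=Y(t+h,\mu_{t+h})-Y(t,m)+\int_t^{t+h}\big[F(s,\mu_s,Y(t,m),p)-\br{b_sp,\mu_s}\big]\dd s .
\]
There are drifts $b^+$ and $b^-$ with $E(b^+)\ge-Mh^2$ and $E(b^-)\le Mh^2$.
\end{proposition}

\begin{proof}
For any control and drift, $|\hat f(s,x,m,y,p_s(x))-b_s(x)p_s(x)|\le4L(s)S(s)$. So the integrand in \eqref{eq:ode} is bounded by $4LS$. By \eqref{eq:fhat}, it is $5LS$--Lipschitz in the measure for $\|\cdot\|$. We shall also use that
\begin{equation}\label{eq:sign}
\hat f(s,x,m,y,z')-bz'\le\hat f(s,x,m,y,z)-bz\qquad\text{if }b=L(s)\sgn(z'-z).
\end{equation}

{\bf Step 1: proof of (i).} The control $p=0$ gives the lower bound on $Y$. The strategy $\Gamma[p]=L\sgn p$ gives the upper bound, by \eqref{eq:sign}. The comparison with $R$ is \eqref{eq:R2}. Finally, by \eqref{eq:tv1},
\[
|Y(t,m)-\psi(P_{T-t}m)|\le A\int_t^T(T-s)^{-1/2}L(s)\dd s+4\int_t^TLS\longrightarrow0 .
\]

{\bf Step 2: proof of (ii).} Fix $(p,b)$. Let $\varrho(s):=\|\mu_s^{t,m,b}-\mu_s^{t,\tilde m,b}\|$ and $\varrho_0(s):=\|P_{s-t}(m-\tilde m)\|$. By Gronwall's lemma, the two payoffs differ by at most $e^{\kappa T}\big(A\varrho(T)+5\int_t^TLS\varrho\big)$. By \eqref{eq:tv2} and Fubini's theorem,
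\[
A\varrho(T)+6\int_t^TLS\varrho\le A\varrho_0(T)+6\int_t^TLS\varrho_0+6\int_t^TL\Vc_S\,\varrho .
\]
The last term is at most $\int_t^TLS\varrho$, by \eqref{eq:S}. The resulting bound does not depend on $(p,b)$, so
\[
|Y(t,m)-Y(t,\tilde m)|\le6e^{\kappa T}\Big(A\varrho_0(T)+\int_t^TLS\varrho_0\Big)=\br{\varphi,m-\tilde m},
\]
where
\[
\varphi:=6e^{\kappa T}\Big(AP_{T-t}g_T+\int_t^TL(s)S(s)P_{s-t}g_s\dd s\Big),\qquad g_s:=\sgn P_{s-t}(m-\tilde m).
\]
By \eqref{eq:heat}, $|\varphi'|\le6e^{\kappa T}\Vc_S(t)\le S(t)/2$. The other two bounds follow from \eqref{eq:heat}, since $LS$ is integrable and locally bounded on $[0,T)$.

\medskip
{\bf Step 3: dynamic programming.} We claim that, for $t<s<T$,
\begin{equation}\label{eq:dpp}
Y(t,m)=\inf_\Gamma\sup_pJ_{t,s}\big(m,p,\Gamma[p];Y(s,\mu_s^{t,m,\Gamma[p]})\big).
\end{equation}
Indeed, $J_{t,T}$ is the composition of $J_{t,s}$ and $J_{s,T}$, and $J_{t,s}$ is non--decreasing and $e^{\kappa T}$--Lipschitz in $\eta$. For each law $m'$, choose a strategy that is $\eps$--optimal for $Y(s,m')$. Following $\Gamma$ before time $s$, and then the strategy chosen for $\mu_s^{t,m,\Gamma[p]}$, defines a strategy at time $t$. This gives ``$\le$''. Conversely, fix $\Gamma$ and the restriction of $p$ to $[t,s)$. The response of $\Gamma$ to the continuations of $p$ is a strategy at time $s$. So some continuation has payoff at least $Y(s,\mu_s^{t,m,\Gamma[p]})-\eps$ at time $s$. This gives ``$\ge$''. The game is deterministic, so none of these choices needs to be measurable.

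\medskip
{\bf Step 4: proof of (iii) and (iv).} Consider any solution of \eqref{eq:ode} on $[t,t+h]$ with $\eta=Y(t+h,\mu_{t+h})$. By (ii) and \eqref{eq:duh}, it stays within $Ch$ of $Y(t+h,P_hm)$. Then \eqref{eq:dpp} gives (iii). It follows that replacing $y_v$ by $Y(t,m)$ inside $F$ changes the payoff in \eqref{eq:dpp} by at most $Ch^2$.

Using a control equal to $p$ on $[t,t+h]$, we get $\inf_bE(b)\le Ch^2$. Using the strategy $\Gamma[\tilde p]=L\sgn(\tilde p-p)$ and \eqref{eq:sign}, we get $\sup_bE(b)\ge-Ch^2$.
\end{proof}

By (ii) and (iii), $Y$ is continuous on $[0,T)\times\Pc(\R)$, and hence Borel on $[0,T]\times\Pc(\R)$. Let $\mu\in\Lc$. By (ii), (iii) and \eqref{eq:duh}, the map $t\mapsto Y(t,\mu_t)$ is locally Lipschitz on $[0,T)$. By (i) and \eqref{eq:tv1}, it tends to $\psi(\mu_T)$ as $t\uparrow T$.

\subsubsection{The sharp gradient bound}

When $\alpha>0$, the bound $S$ in Proposition \ref{prop:Y}(ii) is too large to remove the truncation. The next estimate replaces it by $R$.

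\begin{proposition}\label{prop:grad}
If $\alpha>0$, then $|Y(t,m)-Y(t,\tilde m)|\le R(t)\,\Wc_1(m,\tilde m)$ for all $t<T$ and $m,\tilde m\in\Dc$.
\end{proposition}

\begin{proof}
{\bf Step 1: a transport cost.} Let $g(r):=\sgn(r)(|r|^\alpha\wedge1)$ and
\[
\omega(t,\cdot):=AP_{4(T-t)}g+3\int_t^Tw(s)P_{4(s-t)}g\dd s .
\]
This map is odd and non--decreasing in $r$. Since $|g(r)-g(r')|\le2|r-r'|^\alpha$, Gaussian integration by parts gives $|(P_{4u}g)'|\le2u^{\beta-1}$. By \eqref{eq:R} and \eqref{eq:R2}, both $|\partial_r\omega|$ and $|\omega|$ are bounded by $R(t)$. Hence
\begin{equation}\label{eq:om}
0\le\omega(t,|r|)\le R(t)(|r|\wedge1)\le R(t)g(|r|).
\end{equation}

Fix $T'<T$ and $\eps>0$. For $\delta>0$, the map $\omega_\delta:=P_\delta\omega$ is odd and smooth in $r$, and $\partial_t\omega_\delta+2\partial_r^2\omega_\delta+3wP_\delta g=0$. Let $\rho\ge0$ be smooth, even and $1$--Lipschitz, with $\rho(r)=|r|$ for $|r|\ge r_0$ and $\rho\le r_0$ elsewhere. Set $c(t,r):=\omega_\delta(t,\rho(r))\ge0$. Choosing first $\delta$ and then $r_0$ small, we obtain on $[0,T']\times\R$
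\begin{equation}\label{eq:cost}
|c(t,r)-\omega(t,|r|)|\le\eps,\qquad|\partial_rc|\le R(t),\qquad\partial_tc+2\,\partial_r^2c\;\mathbf 1_{|r|>r_0}+3w(t)g(|r|)\le\eps .
\end{equation}
For $|r|>r_0$, the last inequality holds because $P_\delta g\to g$ uniformly. For $|r|\le r_0$, it holds because $\partial_t\omega_\delta$ is odd and Lipschitz in $r$, so that the left--hand side is at most $C_\delta r_0+3wr_0^\alpha$. All $r$--derivatives of $c$ and $\partial_tc$ are bounded on $[0,T']\times\R$.

\medskip
{\bf Step 2: a maximum point.} Fix $t_0<T'$ and $m_0,\tilde m_0\in\Dc$, and let $\bar L:=\sup_{[0,T']}L$. Let $\Kc$ be the set of $(t,m,\tilde m)$ with $t\in[t_0,T']$ whose relative entropies satisfy
\[
\Ent(m\,|\,P_{t-t_0}m_0)\vee\Ent(\tilde m\,|\,P_{t-t_0}\tilde m_0)\le\tfrac12\bar L^2(t-t_0).
\]
These measures belong to $\Dc$ and form a tight family. Relative entropy is jointly lower semicontinuous, so $\Kc$ is compact. By Girsanov's theorem, two flows that start in $\Kc$ and have drifts bounded by $\bar L$ stay in $\Kc$ up to time $T'$. The map
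\[
\Delta(t,m,\tilde m):=Y(t,m)-Y(t,\tilde m)-\min_{X\sim m,\;\tilde X\sim\tilde m}\E\,c(t,X-\tilde X)
\]
is continuous. Let $(t,m,\tilde m)$ maximise $e^{(\kappa+1)t}\Delta$ over $\Kc$, and write $\Delta$ for the value of $\Delta(t,m,\tilde m)$ there. We claim that
\begin{equation}\label{eq:claim}
t=T'\qquad\text{or}\qquad\Delta\le(\kappa+1)\eps .
\end{equation}

{\bf Step 3: proof of the claim.} Assume $t<T'$ and $\Delta>0$, and let $(X,\tilde X)$ be an optimal coupling. We use Kantorovich duality for bounded continuous costs \cite[Theorem 5.10]{Vil}. It provides conjugate potentials with $\phi(x)-\tilde\phi(\tilde x)\le c(t,x-\tilde x)$, and equality holds a.s. at $(X,\tilde X)$. Being conjugate, both potentials are $R(t)$--Lipschitz. Let $p$ and $\tilde p$ be their derivatives, set to zero where these do not exist. Since $m,\tilde m\in\Dc$,
\begin{equation}\label{eq:foc}
p(X)=\tilde p(\tilde X)=\partial_rc(t,X-\tilde X)\quad\text{a.s.}
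\end{equation}

The map $S$ is continuous and $S\ge2R$, so Proposition \ref{prop:Y}(iv) applies for small $h$. Let $b$ be the drift $b^+$ for $(m,p)$, and let $\tilde b$ be the drift $b^-$ for $(\tilde m,\tilde p)$. Equations with bounded Borel drift and additive Brownian noise have strong solutions \cite{Ver}. We can therefore realise the two flows $\mu,\tilde\mu$ by processes $X_s,\tilde X_s$ that start from $X,\tilde X$. We drive them by opposite Brownian motions on $\{|X-\tilde X|>r_0\}$, and by the same Brownian motion elsewhere.

By \eqref{eq:tv1}, $\|\mu_s-m\|\to0$ as $s\downarrow t$, uniformly in the drift. Approximating $p$ in $L^1(m)$ by bounded Lipschitz maps, we deduce that $\E|p(X_s)-p(X)|\to0$, also uniformly. The same holds for $\tilde X_s$. Set $D_0:=\E\,g(|X-\tilde X|)$, so that $D_0\ge d_\alpha(m,\tilde m)$. We apply It\^o's formula and replace $X_s-\tilde X_s$ by $X-\tilde X$ in the derivatives of $c$, at a cost $O(h^{3/2})$. With \eqref{eq:cost} and \eqref{eq:foc}, this gives
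\[
\E\,c(t+h,X_{t+h}-\tilde X_{t+h})-\E\,c(t,X-\tilde X)\le\int_t^{t+h}\big[\eps-3w(s)D_0+\br{b_sp,\mu_s}-\br{\tilde b_s\tilde p,\tilde\mu_s}\big]\dd s+o(h).
\]
By \eqref{eq:om} and \eqref{eq:cost}, $0\le Y(t,m)-Y(t,\tilde m)\le\Delta+\eps+R(t)D_0$. Recall that $R$ is right--continuous and $\kappa R\le w$. Then \eqref{eq:fhat} and \eqref{eq:foc} give, for $s\in[t,t+h]$,
\[
F(s,\mu_s,Y(t,m),p)-F(s,\tilde\mu_s,Y(t,\tilde m),\tilde p)\le3w(s)D_0+\kappa(\Delta+\eps)+o(1).
\]
We combine these two estimates with the inequalities that define $b$ and $\tilde b$. The drift terms and the terms in $D_0$ cancel, and we find
\[
\Delta(t+h,\mu_{t+h},\tilde\mu_{t+h})\ge\Delta-h\big(\kappa\Delta+(\kappa+1)\eps\big)-o(h).
\]
By maximality, the left--hand side is at most $e^{-(\kappa+1)h}\Delta$. Letting $h\downarrow0$ proves \eqref{eq:claim}.

\medskip
{\bf Step 4: conclusion.} The heat semigroup contracts $d_\alpha$, and $\omega(T',\cdot)\to Ag$ uniformly as $T'\uparrow T$. By Proposition \ref{prop:Y}(i), it follows that $\Delta(T',\cdot,\cdot)\le\eps+\eta(T')$, where $\eta(T')\to0$ as $T'\uparrow T$ and $\eta\ge0$ does not depend on $\eps$. With \eqref{eq:claim},
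\[
\Delta(t_0,m_0,\tilde m_0)\le e^{(\kappa+1)T}\big((\kappa+1)\eps+\eta(T')\big).
\]
Also $c(t_0,r)\le R(t_0)|r|+\eps$. We let $\eps\downarrow0$ and then $T'\uparrow T$, and finally exchange $m_0$ and $\tilde m_0$.
\end{proof}

\subsubsection{Construction of $Z$ and proof of Theorem \ref{thm:ex}}

\begin{proof}
Up to a countable set, $(0,T)$ is a countable disjoint union of open intervals $\Oc$ such that $\sup\Oc<T$ and $\sup_\Oc S\le2\inf_\Oc S$. We fix one of them and construct $Z$ on $\Oc\times\R\times\Dc$. Outside these sets, we let $Z:=0$.

\medskip
{\bf Step 1: a smooth penalisation.} With $M$ from Proposition \ref{prop:Y}, let
\[
K:=\Big\{\varphi\in C^1(\R):\ |\varphi|\le M,\ |\varphi'|\le\inf_\Oc S,\ [\varphi']_{1/2}\le M\Big\}.
\]
This set is convex, symmetric and stable under $P_h$. It is compact for local uniform convergence of $(\varphi,\varphi')$. For a finite signed measure $\xi$, set
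\[
N(\xi):=\max_{\varphi\in K}\big\{\br{\varphi,\xi}-q(\varphi)\big\},\qquad q(\varphi):=\int_\R(\varphi^2+\varphi'^2)e^{-x^2}\dd x .
\]
Since $q$ is a positive definite quadratic form, the maximiser $\varphi_\xi$ is unique, and
\begin{equation}\label{eq:concave}
\br{\varphi,\xi}-q(\varphi)\le N(\xi)-q(\varphi-\varphi_\xi)\qquad\text{for all }\varphi\in K .
\end{equation}
The distance $q(\varphi-\tilde\varphi)^{1/2}$ induces the topology of $K$. By \eqref{eq:concave}, $\xi\mapsto\varphi_\xi$ is therefore continuous for $\|\cdot\|$.

\medskip
{\bf Step 2: a Borel candidate.} Let $\chi(s):=s^2+1/s$ and $(t,m)\in\Oc\times\Dc$. Call a triple $(r,\sigma,m')\in(0,\infty)^2\times\Dc$ \emph{$j$--admissible} at $(t,m)$ if $t+\sigma\in\Oc$ and $r$, $\sigma$, $\|m'-m\|$ are all less than $1/j$. Set
\[
\Theta(t,m;r,\sigma,m'):=\frac{Y(t+\sigma,m')-Y(t,m)}r-N\Big(\frac{m'-P_\sigma m}r\Big)-\chi\Big(\frac\sigma r\Big).
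\]
Let $\Theta_j(t,m)$ be the supremum over $j$--admissible triples, and let $\Theta_\infty$ be the decreasing limit of $\Theta_j$. By Proposition \ref{prop:Y}(ii)--(iii),
\begin{equation}\label{eq:Theta}
\Theta\le\max_Kq+M\sigma/r-\chi(\sigma/r).
\end{equation}
The triples $(\sigma,\sigma,P_\sigma m)$ show that $\Theta_j\ge-M-2$. Since $\Theta$ is continuous and admissibility is an open condition, the supremum can be taken over a fixed dense sequence of triples. In particular $\Theta_j$ is Borel.

Let $(r_n,\sigma_n,m_n)$ be the first triple in this sequence that is $n$--admissible and satisfies $\Theta>\Theta_n-1/n$. Let $\xi_n:=(m_n-P_{\sigma_n}m)/r_n$. The maps $(t,m)\mapsto(\sigma_n/r_n,\varphi_{\xi_n})$ are Borel. By \eqref{eq:Theta}, they take values in a fixed compact subset of $(0,\infty)\times K$. Their set of cluster points meets a given closed set exactly when the lower limit of their distances to it is zero. This is a Borel condition, so the Kuratowski--Ryll-Nardzewski theorem gives a Borel choice $(s,\varphi)$ of a cluster point. We define
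\[
U^+(t,m):=\chi'(s),\qquad Z^+(t,x,m):=\varphi'(x).
\]

{\bf Step 3: a perturbation estimate.} Fix $(t,m)$, and pass to a subsequence along which $(\sigma_n/r_n,\varphi_{\xi_n})\to(s,\varphi)$. Let $\eta\in\R$, let $u_n\ge0$ tend to $0$, and let $v_n$ be Borel maps with $|v_n|\le\Lambda$. Suppose that signed measures $\zeta_n$ satisfy
\begin{equation}\label{eq:zeta}
\sup_{\tilde\varphi\in K}\big|\br{\tilde\varphi,\zeta_n}-\eta\br{v_n\tilde\varphi',m}\big|\longrightarrow0 .
\end{equation}
We claim that
\begin{equation}\label{eq:pert}
N(P_{u_n}\xi_n+\zeta_n)\le N(\xi_n)+\eta\br{v_n\varphi',m}+\epsilon(\eta)+o(1),
\end{equation}
where
\[
\epsilon(\eta):=\sup_{\varphi_1,\varphi_2\in K}\big\{\Lambda|\eta|\br{|\varphi_1'-\varphi_2'|,m}-q(\varphi_1-\varphi_2)\big\}.
\]
Indeed, let $\tilde\varphi\in K$ and $\hat\varphi:=P_{u_n}\tilde\varphi\in K$. Then $\hat\varphi-\tilde\varphi$ and its derivative tend to zero, uniformly in $x$ and in $\tilde\varphi$. Hence
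\[
\br{\tilde\varphi,P_{u_n}\xi_n+\zeta_n}-q(\tilde\varphi)=\br{\hat\varphi,\xi_n}-q(\hat\varphi)+\eta\br{v_n\hat\varphi',m}+o(1),
\]
and \eqref{eq:concave} gives \eqref{eq:pert}.

Moreover, $\epsilon(\eta)=o(|\eta|)$ as $\eta\to0$. To see this, note that only pairs with $q(\varphi_1-\varphi_2)\le C|\eta|$ contribute to the supremum. By compactness of $K$, $\br{|\varphi_1'-\varphi_2'|,m}$ tends to zero uniformly over such pairs.

\medskip
{\bf Step 4: the chain rule.} Let $\mu\in\Lc$ have drift $B$, and set $y(t):=Y(t,\mu_t)$. Almost every $t\in\Oc$ has the following properties:
\begin{itemize}
\item $y$ is differentiable at $t$, and $R$ is continuous at $t$;
\item $t$ is a Lebesgue point of $u\mapsto B_u\mu_u\in L^1(\R)$;
\item $t$ is a Lebesgue point of $u\mapsto\big(\tilde\varphi\mapsto F(u,\mu_u,y(u),\tilde\varphi')\big)$, with values in the separable space $C(K)$;
\item $t$ is a density point of each set $\{u\in\Oc:\Theta_j(u,\mu_u)<\theta\}$ that contains it, for $j\ge1$ and $\theta\in\mathbb Q$.
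\end{itemize}
Fix such a time $t$, let $m:=\mu_t$, and use the notation of Step 3. We show that
\begin{equation}\label{eq:chain}
y'(t)=\chi'(s)+\br{B_t\varphi',m}.
\end{equation}

Let $0<|\eta|<s$. Let $\theta>\Theta_\infty(t,m)$ be rational, and choose $j$ with $\Theta_j(t,m)<\theta$. By the density property, there are $h_n$ with $h_n/r_n\to\eta$ and $\Theta_j(t+h_n,\mu_{t+h_n})<\theta$. The flow is continuous for $\|\cdot\|$. So, for large $n$, the triple $(r_n,\sigma_n-h_n,m_n)$ is $j$--admissible at $(t+h_n,\mu_{t+h_n})$. The corresponding argument of $N$ is $\xi_n+\zeta_n$, with $\zeta_n:=(P_{\sigma_n}m-P_{\sigma_n-h_n}\mu_{t+h_n})/r_n$. By \eqref{eq:duh}, for either sign of $h_n$,
\[
\br{\tilde\varphi,\zeta_n}=-\frac1{r_n}\int_t^{t+h_n}\br{B_uP_{t+\sigma_n-u}\tilde\varphi',\mu_u}\dd u .
\]
Thus \eqref{eq:zeta} holds with $v_n=-B_t$. Letting $n\to\infty$ and using \eqref{eq:pert}, we get
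\[
\theta\ge\Theta_\infty(t,m)-\eta\,y'(t)+\eta\br{B_t\varphi',m}-\epsilon(\eta)+\chi(s)-\chi(s-\eta).
\]
We let $\theta\downarrow\Theta_\infty(t,m)$, and then $\eta\to0$ from both sides. This proves \eqref{eq:chain}.

\medskip
{\bf Step 5: one half of the equation.} At the same point $(t,m)$, we show that
\begin{equation}\label{eq:half}
\chi'(s)+F(t,m,y(t),\varphi')\ge0 .
\end{equation}
Let $\eta>0$ and $h_n:=\eta r_n$. We apply Proposition \ref{prop:Y}(iv) at $(t+\sigma_n,m_n)$, with $p=\varphi'$ and duration $h_n$. Let $v_n$ be the time average of the drift $b^+$ over this interval, and let $\hat m_n$ be the endpoint of its flow. By \eqref{eq:tv1}, this flow tends to $m$ for $\|\cdot\|$, uniformly on the interval. The interval lies within distance $O(h_n)$ of $t$. So the third property of $t$ gives
\[
\frac{Y(t+\sigma_n+h_n,\hat m_n)-Y(t+\sigma_n,m_n)}{r_n}\ge\eta\br{v_n\varphi',m}-\eta F(t,m,y(t),\varphi')-o(1).
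\]
For each $j$, the triple $(r_n,\sigma_n+h_n,\hat m_n)$ is eventually $j$--admissible at $(t,m)$. The corresponding argument of $N$ is $P_{h_n}\xi_n+\zeta_n$, where $\zeta_n:=(\hat m_n-P_{h_n}m_n)/r_n$ satisfies \eqref{eq:zeta} by \eqref{eq:duh}. When we apply \eqref{eq:pert}, the terms in $v_n$ cancel, and
\[
\Theta_\infty(t,m)\ge\Theta_\infty(t,m)-\eta F(t,m,y(t),\varphi')-\epsilon(\eta)+\chi(s)-\chi(s+\eta).
\]
Letting $\eta\downarrow0$ proves \eqref{eq:half}.

\medskip
{\bf Step 6: the bound on $Z^+$.} We show that $|\varphi'|\le R(t)$, $m$--a.e. If $\alpha=0$, this is clear because $S=R$. Let $\alpha>0$, $v\in C_c^\infty(\R)$ and $\eta>0$. Let $\hat m_n$ be the image of $m_n$ under $x\mapsto x+\eta r_nv(x)$. Then $\hat m_n\in\Dc$ for large $n$, and $\|\hat m_n-m\|\to0$. The measures $\zeta_n:=(\hat m_n-m_n)/r_n$ satisfy \eqref{eq:zeta} with $v_n=v$. Also $\Wc_1(\hat m_n,m_n)\le\eta r_n\br{|v|,m_n}$. We test with the triple $(r_n,\sigma_n,\hat m_n)$. Proposition \ref{prop:grad} and \eqref{eq:pert} give
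\[
0\ge-\eta R(t)\br{|v|,m}-\eta\br{v\varphi',m}-\epsilon(\eta).
\]
Hence $|\br{v\varphi',m}|\le R(t)\br{|v|,m}$ for all such $v$, which is the claim.

\medskip
{\bf Step 7: conclusion.} The properties of $(Y,F)$ used in Steps 2--6 are preserved when $Y$ is replaced by $-Y$ and $F(t,m,y,p)$ by $-F(t,m,-y,-p)$. In Proposition \ref{prop:Y}(iv), the drifts $b^+$ and $b^-$ then exchange their roles. We apply these steps to the new couple and change signs. This gives Borel maps $(U^-,Z^-)$. For every $\mu\in\Lc$ and a.e. $t\in\Oc$, we now have at the point $(t,\mu_t)$
\[
y'(t)=U^\pm+\br{B_tZ^\pm,\mu_t},\qquad\pm\big(U^\pm+F(t,\mu_t,y(t),Z^\pm)\big)\ge0,\qquad|Z^\pm|\le R(t)\quad\mu_t\text{--a.e.}
\]

For $\lambda\in[0,1]$, let $(U^\lambda,Z^\lambda):=\lambda(U^+,Z^+)+(1-\lambda)(U^-,Z^-)$. The map
\[
\lambda\longmapsto U^\lambda(t,m)+F\big(t,m,Y(t,m),Z^\lambda(t,\cdot,m)\big)
\]
is continuous, and it is Borel in $(t,m)$. Let $\lambda(t,m)$ be its smallest zero, or $0$ if it has none. This is a Borel function. We define $Z(t,x,m)$ as the projection of $Z^{\lambda(t,m)}(t,x,m)$ onto $[-R(t),R(t)]$.

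Along any $\mu\in\Lc$ and for a.e. $t$, a zero exists by the intermediate value theorem, and the projection has no effect $\mu_t$--a.e. Therefore
\[
y'(t)=\br{B_tZ(t,\cdot,\mu_t),\mu_t}-F\big(t,\mu_t,y(t),Z(t,\cdot,\mu_t)\big)\qquad\text{for a.e. }t\in(0,T).
\]
Since $|Y|\le R$ and $|Z|\le R$, we can replace $\hat f$ by $f$. The terms $f$ and $Z$ are bounded by the integrable maps $2w+LR$ and $R$. Finally, $y$ is locally Lipschitz on $[0,T)$ and tends to $\psi(\mu_T)$ at $T$. Integration gives \eqref{eq:W}. The bound on $Z$ follows from $R(t)\le C(T-t)^{\beta-1}$.
\end{proof}

\appendix
\section{Technical results}

\subsection{Flows of marginal laws}

\begin{lemma}\label{lem:flow}
Let $b$ be Borel with $|b_s|\le L(s)\le C(T-s)^{-e_0}$, where $0\le e_0<1/2$. Then $\mu=\mu^{t,m,b}$ is well defined, and $\mu_s\in\Dc$ for $s>t$. For every bounded $\varphi\in C^1(\R)$ with bounded derivative,
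\begin{equation}\label{eq:duh}
\br{\varphi,\mu_s}=\br{\varphi,P_{s-t}m}+\int_t^s\br{b_uP_{s-u}\varphi',\mu_u}\dd u .
\end{equation}
With $\tilde\mu=\mu^{t,\tilde m,b}$, we have
\begin{align}
\|\mu_s-P_{s-t}m\|&\le\int_t^s(s-u)^{-1/2}L(u)\dd u,\label{eq:tv1}\\
\|\mu_s-\tilde\mu_s\|&\le\|P_{s-t}(m-\tilde m)\|+\int_t^s(s-u)^{-1/2}L(u)\|\mu_u-\tilde\mu_u\|\dd u.\label{eq:tv2}
\end{align}
If $b$ is bounded, then $\mu$ is continuous for $\|\cdot\|$ on $(t,T]$, and it is the only Borel family of probability measures that satisfies \eqref{eq:duh}.
\end{lemma}

\begin{proof}
Since $L$ is square integrable, Girsanov's theorem gives weak existence, uniqueness in law and absolute continuity. It\^o's formula for $P_{s-u}\varphi(X_u)$ gives \eqref{eq:duh}. Then \eqref{eq:tv1} and \eqref{eq:tv2} follow from \eqref{eq:heat}.

Let $b$ be bounded. The proof of \eqref{eq:tv2} uses only \eqref{eq:duh}. Iterating it once and applying Gronwall's lemma gives uniqueness. For continuity at $s_0>t$, fix $s_1<s_0$ close to $s_0$. Then $\|\mu_s-P_{s-s_1}\mu_{s_1}\|\le C\sqrt{s-s_1}$, and $s\mapsto P_{s-s_1}\mu_{s_1}$ is continuous for $\|\cdot\|$ at $s_0$.
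\end{proof}

\subsection{A supersolution of a Volterra equation}

\begin{lemma}\label{lem:barrier}
For each $C_0\ge1$ there is $c\in(0,1]$, depending only on $(\alpha,a,C_0)$, with the following property. If $A\ge1$ and $T<c\,I(z_A)$, then some map $R:[0,T)\to[1,\infty)$ satisfies \eqref{eq:R} with $w=R\,k(R)$. It is right--continuous, has finitely many discontinuities, and satisfies $R(t)\le C(T-t)^{\beta-1}$.
\end{lemma}

\begin{proof}
We use the variable $u=T-t$. For constants $\delta\in(0,1)$ and $\Lambda\ge1$, set
\[
r:=\Lambda z_A,\qquad\tau_n:=\big(\delta/k(2^nr)\big)^{1/\beta},\qquad u_n:=\tau_0+\dots+\tau_n .
\]
Let $R:=r(u/\tau_0)^{\beta-1}$ on $(0,u_0]$, and $R:=2^nr$ on $(u_{n-1},u_n]$ for $n\ge1$.

First let $u\le u_0$. By \eqref{eq:Phi},
\[
\frac{Au^{\beta-1}}{R(u)}=\delta^{1-1/\beta}\frac A{\Phi(r)}\le\delta^{1-1/\beta}\Lambda^{-\vartheta}=\delta,\qquad\text{if we choose }\Lambda:=\delta^{-1/(\beta\vartheta)}.
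\]
By \eqref{eq:k}, $w(v)\le rk(r)(v/\tau_0)^{-e_1}$ on $(0,u_0]$, where $e_1:=(1+a)(1-\beta)<1$. Hence, with $C_1$ depending only on $(\alpha,a)$,
\[
\int_0^u(u-v)^{\beta-1}w(v)\dd v\le C_1\delta\,r\,(u/\tau_0)^{\beta-e_1}\le C_1\delta R(u).
\]

Now let $u\in(u_{n-1},u_n]$. The kernel is non--increasing, so $Au^{\beta-1}$ and the integral over $(0,u_0]$ together contribute at most $(1+C_1)\delta r$. For $1\le j\le n$, the interval $(u_{j-1},u_j\wedge u]$ contributes at most $2^jr\,k(2^jr)\tau_j^\beta/\beta\le2^{j+1}\delta r$. Thus $\Vc_R\le(C_1+5)\delta R$ in all cases, and we choose $\delta:=1/(C_0(C_1+5))$.

By \eqref{eq:sum}, $\sum_n\tau_n\ge c\,I(z_A)$ with $c$ as in the statement. So finitely many intervals cover $(0,T]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADM} L. Ambrosio and G. Dal Maso. A general chain rule for distributional derivatives. \emph{Proc. Amer. Math. Soc.}, 108:691--702, 1990.

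\bibitem{BKKM} K. Bahlali, O. Kebiri, N. Khelfallah and H. Moussaoui. One dimensional BSDEs with logarithmic growth application to PDEs. \emph{Stochastics}, 89:1061--1081, 2017.

\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger. Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise. \emph{Comm. Partial Differential Equations}, 50:1--52, 2025.

\bibitem{DHB} F. Delbaen, Y. Hu and X. Bao. Backward SDEs with superquadratic growth. \emph{Probab. Theory Related Fields}, 150:145--192, 2011.

\bibitem{Dj} M. F. Djete. A notion of BSDE on the Wasserstein space and its applications to control problems and PDEs. arXiv:2506.23177, 2025.

\bibitem{DM} M. F. Djete and M. Martini. W-BSDEs with common noise: well-posedness, characterization, and consequences. arXiv:2610.06593, 2026.

\bibitem{ES} L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations. \emph{Indiana Univ. Math. J.}, 33:773--797, 1984.

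\bibitem{Gr} G. Gripenberg. Unique solutions of some Volterra integral equations. \emph{Math. Scand.}, 48:59--67, 1981.

\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.}, 28:558--602, 2000.

\bibitem{KM} J. Kol\'a\v{r} and O. Maleva. Chain rule for pointwise Lipschitz mappings. arXiv:2504.14385, 2025.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.

\bibitem{MP} O. Maleva and D. Preiss. Directional upper derivatives and the chain rule formula for locally Lipschitz functions on Banach spaces. \emph{Trans. Amer. Math. Soc.}, 368:4685--4730, 2016.

\bibitem{My} W. Mydlarczyk. A condition for finite blow-up time for a Volterra integral equation. \emph{J. Math. Anal. Appl.}, 181:248--253, 1994.

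\bibitem{PP} \'E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14:55--61, 1990.

\bibitem{PoP} A. Porretta and E. Priola. Global Lipschitz regularizing effects for linear and nonlinear parabolic equations. \emph{J. Math. Pures Appl.}, 100:633--686, 2013.

\bibitem{Pr} D. Preiss. Differentiability of Lipschitz functions on Banach spaces. \emph{J. Funct. Anal.}, 91:312--345, 1990.

\bibitem{Sub} A. I. Subbotin. \emph{Generalized Solutions of First-Order PDEs}. Birkh\"auser, 1995.

\bibitem{Ver} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403, 1981.

\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
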